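# Guillotine knapsack in fixed dimension: an approximation scheme for a fixed number of stages, and hardness for unlimited stages in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of cutting a maximum-profit set of boxes from a $d$-dimensional bin by guillotine cuts. For every fixed dimension $d$ and every fixed number $k$ of cutting stages, we give a deterministic polynomial time approximation scheme. Profits are arbitrary, numbers are encoded in binary, and neither the bin nor the number of stages is enlarged. We then show that the limit on the stages is essential. Without it, and with rotations forbidden, the problem has no approximation scheme in dimension three unless P = NP. In dimension eight this remains true when the profit of each item equals its volume.

**Keywords:** Knapsack problem; Multistage cutting; Guillotine packing; Polynomial time approximation schemes; Hardness of approximation

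## 1. Introduction

In the multistage cutting model of Gilmore and Gomory [1], a block of material is divided by parallel cuts, each piece is divided by parallel cuts in another direction, and so on for a prescribed number of stages. Column generation for this model asks for the most profitable way of cutting a single block. This is a geometric knapsack problem whose profits are dual prices, so they need not be related to the item sizes. Caprara, Lodi and Monaci [2] gave a polynomial time approximation scheme (PTAS) for two stages in two dimensions when profits equal areas, and left arbitrary profits open.

We give a PTAS for arbitrary profits, *every* fixed number of stages and *every* fixed dimension (Theorem 1). We also show that, unless P = NP, no PTAS exists in three dimensions when the stages are unlimited and rotations are forbidden (Theorem 2). In eight dimensions the same holds for the objective of [2], the packed volume (Theorem 3).

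The closest earlier result is due to Khan, Maiti, Sharma and Wiese [3], who gave a pseudo-polynomial time approximation scheme for two dimensions and unlimited stages. Their solutions may use logarithmically many stages, so their scheme does not apply under a stage limit. We know of no published scheme for three stages in the plane, or for staged cutting along three or more axes. Without cutting restrictions, ratios arbitrarily close to $139/29$ for $d=3$ [4] and to $3^d$ in general [5] are known. Chlebík and Chlebíková [6] excluded a PTAS for $d=3$, but their result concerns unrestricted packings. Guillotine cuts can change the answer: two-dimensional bin packing has asymptotic schemes for two stages [7] and for guillotine cuts [8], and none without restrictions unless P = NP (see [6]).

Our scheme rounds a linear program one stage at a time. It uses linear grouping [9] along the cutting tree, in the spirit of [7,8], and a discretization of lengths similar to the container rounding of [10]. As in [2], the obstacle is an additive error. We control it by grouping separately the pieces whose profits agree within a factor of two. The number of groups is then unbounded, but their errors form a geometric series.

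The hardness proof uses thin plates of exponentially growing thickness. Such items appear in [3,4,10] as obstacles to particular packing structures; here they encode an independent set problem. The graphs that we can encode are unions of a bounded number of order-preserving matchings. We prove the required hardness for these graphs from standard tools for probabilistically checkable proofs (PCPs) and the monotone expanders of Bourgain and Yehudayoff [11]. For related work, see [12] on structured PCPs and [13] on independent sets in graphs of bounded twin-width.

### Formal problem definition and notation

A *box* is identified with its vector $b$ of $d$ side lengths, and $b[a\leftarrow s]$ is the box obtained by setting side $a$ to $s$. The input consists of a box $B$, the *bin*, and $n$ items. Item $j$ has a size vector and a profit $p_j$. All numbers are positive rationals in binary. For each stage $\ell=1,\dots,k$ we are also given a nonempty set $A_\ell\subseteq\{1,\dots,d\}$ of permitted axes.

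*Patterns* are defined recursively.

- A pattern of level $k$ is an item. It *fits* $b$ if its size is at most $b$ in every coordinate. Thus final trimming is free, as in [2].
- A pattern of level $\ell<k$ consists of an axis $a\in A_{\ell+1}$ and a nonempty list of *slices* $(s_1,\Pi_1),\dots,(s_m,\Pi_m)$. Here $s_i>0$ is a *length* and $\Pi_i$ is a pattern of level $\ell+1$. The pattern fits $b$ if $\sum_i s_i\le b_a$ and each $\Pi_i$ fits $b[a\leftarrow s_i]$.

A pattern is thus a tree, and its subpatterns are its *nodes*. We write $m_j(\Pi)$ for the number of occurrences of item $j$ in $\Pi$, and $p(\Pi):=\sum_j m_j(\Pi)p_j$. The profit of a slice is that of its pattern.

A *solution* is a pattern of level $0$ that fits $B$ and repeats no item. The *$k$-stage, $d$-dimensional knapsack problem* asks for a solution of maximum profit, denoted by $\mathrm{opt}$. Shelf packing is the case $d=k=2$ with one axis per stage. In the *guillotine knapsack problem*, all axes are permitted and $k$ is unrestricted. A PTAS finds, for each fixed $\varepsilon>0$ and in polynomial time, a solution of profit at least $(1-\varepsilon)\mathrm{opt}$.

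In Section 2, an item may come with an explicit list of alternative sizes, and it fits a box if one of them does. This covers orthogonal rotations. In Section 3, each item has a single size.

## 2. A PTAS for a fixed number of stages

Fix $d$, $k$ and $\varepsilon<1/(6k+3)$, with $t:=1/\varepsilon$ an integer. We find a solution of profit at least $(1-(6k+3)\varepsilon)\mathrm{opt}$.

The algorithm first restricts all lengths to a set of polynomial size. It then guesses the few nodes that carry a large share of the profit, and fills the remaining space by a linear program over patterns of small profit. The fractional solution is turned into actual cuts, one stage after another. The items stay fractional until all cuts have been made, and are then assigned by a matching. Fig. 1 lists the steps, and Sections 2.1–2.3 give the details.

> **Algorithm STAGED**
>
> **(a) Discretization.** Scale the profits and compute the set $L$ of candidate lengths. *Comment: see Lemma 2.*
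>
> **(b) Enumeration.** For each skeleton and each integer $\Delta$ with $0\le\Delta\le n^2t$, perform Steps (c)–(e). Return the best solution found. *Comment: see Lemma 3.*
>
> **(c) Fractional filling.** Solve the linear program (1).
>
> **(d) Cutting.** Process all containers, and then all resulting batches of level less than $k$, until none is left. *Comment: see Lemma 4.*
>
> **(e) Assignment.** Find a maximum-profit matching of the items outside the skeleton to boxes of level-$k$ batches in which they fit. Delete all slices that contain no item. *Comment: see Lemma 5.*

**Fig. 1.** Outline of the approximation scheme.

We use the algorithm of Karmarkar and Karp [14]. In polynomial time, it packs a one-dimensional instance into at most $\lambda+O(\log^2(\lambda+2))$ bins, where $\lambda$ is the optimum of the Gilmore–Gomory configuration linear program. Hence it uses at most $(1+\varepsilon)\lambda+\kappa$ bins, for a constant $\kappa$ depending only on $\varepsilon$. Define the constants
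$$F:=(4d+\kappa)\,k\,(2dt)^k,\qquad \delta_0:=\frac12,\qquad \delta_{i+1}:=\frac{\varepsilon\delta_i}{(k+1)F}.$$

### 2.1. Steps (a) and (b)

Remove the items that do not fit $B$. We may assume that some item remains; let $p_{\max}$ be the largest remaining profit. Replace $p_j$ by $\lfloor ntp_j/p_{\max}\rfloor$ and remove the items of profit zero. Profits are now integers between $1$ and $nt$. In the original units, any solution loses at most $\varepsilon p_{\max}\le\varepsilon\,\mathrm{opt}$.

Let $L_0$ consist of $0$ and all side lengths of the items and the bin. Set
$$L_{i+1}:=\Big\{\lambda_1+\dots+\lambda_t+\frac rn\lambda_0\ :\ \lambda_0,\dots,\lambda_t\in L_i,\ r\in\{0,\dots,n^2\}\Big\},\qquad L:=L_k.$$
These sets are nested and have polynomial size. A pattern is *normal* if, in each of its lists, all lengths and all prefix sums of lengths belong to $L$.

A *skeleton* is defined like a solution, except that lists may be empty. We require that its lengths belong to $L$ and that it have at most $(k+1)/\delta_{kt}$ nodes. There are polynomially many skeletons.

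Each skeleton node $c$ of level $\ell_c<k$ has an axis $a_c$ and a box $b^c\in L^d$, obtained from $B$ by following the slices that lead to $c$. Let $R_c$ be the length along $a_c$ that the slices of $c$ leave unused. We call this unused space the *container* $c$.

### 2.2. Step (c)

A *column* is a triple $(c,s,\Pi)$ with the following properties:

- $c$ is a container, and $s\in L$ satisfies $0<s\le R_c$;
- $\Pi$ is a normal pattern of level $\ell_c+1$ that fits $b^c[a_c\leftarrow s]$;
- $\Pi$ uses no item of the skeleton, and $p(\Pi)\le\Delta$.

Items may be repeated in $\Pi$. Since profits are at least $1$, the pattern has at most $\Delta$ leaves. We solve
$$\max\Big\{\sum p(\Pi)\,x_{c,s,\Pi}\ :\ \sum_{s,\Pi}s\,x_{c,s,\Pi}\le R_c\ \ \forall c,\quad \sum_{c,s,\Pi}m_j(\Pi)\,x_{c,s,\Pi}\le1\ \ \forall j,\quad x\ge0\Big\}.\tag{1}$$

The dual constraints are $s\mu_c+\sum_jm_j(\Pi)y_j\ge p(\Pi)$. To separate them, it suffices to compute the minimum $D_\ell(b,q)$ of $\sum_jm_j(\Pi)y_j$ over the normal level-$\ell$ patterns on non-skeleton items that fit $b$ and have profit exactly $q$. We do this for all $b\in L^d$ and $1\le q\le\Delta$.

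For $\ell=k$ we inspect the items. For $\ell<k$ and each $a\in A_{\ell+1}$, consider the acyclic graph on the pairs $(\sigma,q)\in L\times\{0,\dots,\Delta\}$ with $\sigma\le b_a$. For positive $s\in L$ and $q'\ge1$, it has an arc from $(\sigma,q)$ to $(\sigma+s,q+q')$ of cost $D_{\ell+1}(b[a\leftarrow s],q')$. Shortest paths from $(0,0)$ give $D_\ell(b,\cdot)$.

The ellipsoid method [15] therefore finds, in polynomial time, an optimal solution of (1) with polynomial support.

### 2.3. Step (d)

A *batch* of level $\ell$ consists of:

- an integer number $m\ge1$ of identical boxes, already cut from the bin in $\ell$ stages;
- a number $P$, its *bound*;
- a family of level-$\ell$ patterns with positive weights summing to $m$.

Each pattern fits the common box and has profit at most $P$. If $\ell<k$, all the patterns have the same axis. The *value* of a weighted family is the weighted sum of its profits.

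A *source* is a container or a batch of level less than $k$. It carries a weighted family of slices. For a container, these are its columns, weighted by $x$, and we set $P:=\Delta$. For a batch, they are the slices in the top-level lists of its patterns, each with the weight of its pattern. A source with box $b$ and axis $a$ is processed as follows.

**(d.1) Grouping.** Classify the slices $(s,\Pi)$ by the axis of $\Pi$, if it has one, and by the integer $i\ge0$ with $p(\Pi)\in(2^{-i-1}P,2^{-i}P]$. For a class of total weight $w>0$, let $h:=\lceil\varepsilon w\rceil$. Sort the class by nonincreasing length and divide it into consecutive *blocks* of weight $h$, splitting the weight of a slice where necessary. Discard the first block, and also the last one if its weight is less than $h$. For each remaining block, create $h$ *slots* whose length is the largest length in the block. Each slot receives a fraction $1/h$ of the value of its block.

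**(d.2) Placing the slots.** If the source is a container, cut all slots from it along axis $a$. If it is a batch with $m$ boxes, pack the slots into one-dimensional bins of capacity $b_a$ by the algorithm of [14]. Keep the $m$ most valuable bins (all of them if there are fewer), and cut the boxes of the batch accordingly.

**(d.3) New batches.** Consider a block of class index $i$ and slot length $s$, of which $h'\ge1$ slots were kept. It becomes a batch of the next level, with $h'$ boxes $b[a\leftarrow s]$ and bound $2^{-i}P$. Its patterns are those of its slices, with weights multiplied by $h'/h$.

We process the containers in round 1, and the sources created in round $r$ in round $r+1$. There are at most $k$ rounds.

No operation increases the total weighted number of occurrences of an item, which is initially at most $1$. Every slice contains an item. Hence the slices of a round have total weight at most $n$, and the round creates at most $n$ slots and at most $n$ batches. Each round increases the description size only polynomially, which gives the following.

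**Lemma 1.** *STAGED runs in polynomial time for fixed $d$, $k$ and $\varepsilon$.*

### 2.4. Proof of approximation guarantee

In Lemmas 2–5, profits are the scaled ones.

**Lemma 2.** *For every solution there is a normal solution with at least $1-k\varepsilon$ times its profit.*

**Proof.** We prove the following by induction on $i$. Let $\Pi$ be a pattern of level $k-i$ that fits $b$ and repeats no item. Then there is a normal pattern of the same level, on a subset of these items and without repetitions, that has profit at least $(1-\varepsilon)^ip(\Pi)$ and fits a box $b'\le b$ with sides in $L_i$.

For $i=0$, take as $b'$ a size of the item that fits $b$. For $i>0$, let $a$ be the axis of $\Pi$. Apply the hypothesis to the pattern of each slice, and reduce the length of the slice to side $a$ of the resulting box. Sort the slices by nonincreasing length.

If there are more than $t$ slices, delete the least profitable of the first $t$. This loses at most a fraction $\varepsilon$ of the profit. Let $\lambda$ be its length. Round up the lengths in positions after $t$ to multiples of $\lambda/n$. Each remains at most $\lambda$, and their total increase is at most $\lambda$, so the total length of the list does not grow.

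In either case, all lengths and prefix sums now lie in $L_i$. Let $b'_a$ be the total length. In every other coordinate, let $b'$ be the maximum over the boxes given by the hypothesis. □

Let $z>0$ be the maximum profit of a normal solution.

**Lemma 3.** *For some choice in Step (b), the profit $z_0$ of the items in the skeleton, the optimum $z_1$ of (1), and the number $C$ of containers satisfy*
$$z_0+z_1\ge(1-\varepsilon)z,\qquad FC\Delta\le\varepsilon z.$$

**Proof.** Take a normal solution of profit $z$. The profits of its non-root nodes sum to $kz$. So, for some $i<kt$, the nodes with profit in $(\delta_{i+1}z,\delta_iz]$ have total profit at most $\varepsilon z$.

The nodes of profit greater than $\delta_iz$ include the root and are closed under taking ancestors. There are at most $(k+1)/\delta_i$ of them. Take them as the skeleton, and let $\Delta:=\lfloor\delta_{i+1}z\rfloor$. The second inequality follows from the definition of $\delta_{i+1}$.

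Consider the slices of skeleton nodes whose patterns are not in the skeleton. Those of profit greater than $\Delta$ have total profit at most $\varepsilon z$. The others form a feasible integer solution of (1). □

**Lemma 4.** *Processing a source of value $v$ and bound $P$ makes feasible cuts. The new batches have total value at least $(1-5\varepsilon)v-(4d+\kappa)P$, and their bounds sum to at most $2dtP$.*

**Proof.** Consider a class of index $i$, weight $w$ and value $v'$, so that $2^{-i}Pw\le2v'$. Step (d.1) discards weight at most $2h\le2\varepsilon w+2$ from it, and therefore value at most $4\varepsilon v'+2\cdot2^{-i}P$. There are at most $d$ classes for each $i$, so the total loss in (d.1) is at most $4\varepsilon v+4dP$. Each class retains at most $w/h\le t$ blocks, which proves the claim on the bounds.

The slot length of a retained block is at most every length in the preceding block, and that block has weight $h$. For a container, the total length of the slots is therefore at most the weighted length of its columns, which is at most $R_c$. All slots fit, and nothing more is lost.

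Now consider a batch with $m$ boxes. Choose one of its patterns at random, with probability proportional to its weight. Assign each of its slices to a block at random, in proportion to the way the weight of the slice was split. Replace the slice by a slot of the next block of its class if that block exists and was retained, and delete the slice otherwise.

The resulting slots have total length at most $b_a$. The expected number of slots of each retained block is exactly $h/m$. Multiplying this distribution by $m$ gives a solution of the configuration linear program of value at most $m$. So Step (d.2) uses at most $(1+\varepsilon)m+\kappa$ bins, and keeping the best $m$ loses at most $(\varepsilon+\kappa/m)v$. This is at most $\varepsilon v+\kappa P$, because $v\le mP$. Step (d.3) preserves the value of the kept slots. □

**Lemma 5.** *Step (e) returns a solution of profit at least $z_0+(1-5k\varepsilon)z_1-FC\Delta$.*

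**Proof.** By Lemma 4, the bounds of the sources in round $r$ sum to at most $C\Delta(2dt)^{r-1}$. Their values sum to at most $z_1$. The total loss over all rounds is thus at most $5k\varepsilon z_1+FC\Delta$.

At the end all batches have level $k$, so their patterns are items. Spread the weight of each item evenly over the boxes of its batch. Each box receives weight $1$, and each item has total weight at most $1$. This is a fractional bipartite matching, so the matching of Step (e) is at least as profitable. □

By Lemmas 3 and 5, the profit found is at least $(1-(5k+2)\varepsilon)z$. Lemma 2 and the scaling lose further fractions $k\varepsilon$ and $\varepsilon$. We have proved:

**Theorem 1.** *For every fixed $d$ and $k$, the $k$-stage, $d$-dimensional knapsack problem with arbitrary profits has a deterministic PTAS, with or without orthogonal rotations.*

The theorem also covers $m$ identical bins, with $m$ part of the input. Add a coordinate in which the items have length $1$ and the bin has length $m$, and add a first stage along it.

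## 3. Removing the limit on the number of stages

We reduce from the independent set problem, and write $\alpha(G)$ for the independence number of a graph $G$. Two large items will force the bin to split into two compartments. The other items are thin plates, many of which fit either compartment but meet different conflicts in each. Section 3.1 constructs the plates, and Section 3.2 completes the reduction.

### 3.1. Structural results

A partial map between linearly ordered sets is *monotone* if it is strictly increasing on its domain. A graph on $\{1,\dots,\nu\}$ is *$K$-monotone* if it is given by monotone partial maps $\psi_1,\dots,\psi_K$ without fixed points, its edges being the pairs $\{u,\psi_i(u)\}$. The following lemma is proved in Section 3.1.1.

**Lemma 6.** *There are constants $K$ and $\gamma>0$ for which the following is NP-hard: given a $K$-monotone graph $G$ on $\nu$ vertices and an integer $\alpha_0$, distinguish $\alpha(G)\ge\alpha_0$ from $\alpha(G)\le\alpha_0-\gamma\nu$.*

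Split each map into the part with $\psi(u)>u$ and the inverse of the other part. After doubling $K$, we may thus assume $\psi_i(u)>u$ throughout.

We replace each vertex of $G$ by a path, as in the unravelling of Kannan used in [16]. The path of $u$ is the concatenation, for $i=1,\dots,K$, of the segments
$$Z'_{iu}-X'_{iu}-P'_{iu}-Y'_{iu}-Y_{iu}-X_{iu}-P_{iu}-Z_{iu},$$
with $Z'_{1u}$, $P_{Ku}$ and $Z_{Ku}$ omitted. Whenever $\psi_i(u)$ is defined, we join $X_{iu}$ to $X'_{i,\psi_i(u)}$. Call the resulting graph $H$.

**Lemma 7.** $\alpha(H)=(4K-2)\nu+\alpha(G)$.

**Proof.** Each path has $8K-3$ vertices. Its unique independent set of size $4K-1$ contains all its $X$ and $X'$ vertices. The other $4K-2$ vertices are independent and have no neighbours outside the path. So an independent set of $G$ gives one of $H$ with $(4K-2)\nu$ more vertices. Conversely, the paths on which an independent set of $H$ has $4K-1$ vertices form an independent set of $G$. □

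Next we choose thicknesses. Extend $\psi_i$ to a rational-valued function $\tilde\psi_i$ on $\{1,\dots,\nu\}$, by linear interpolation between points of its domain and with slope $1$ beyond them. If the domain is empty, use the identity. The extension is strictly increasing, and $u\le\tilde\psi_i(u)<2\nu$.

List together the numbers $2\nu i+u$ for $i\le K+1$ and the numbers $2\nu i+\tilde\psi_i(u)$ for $i\le K$. Replace the $j$-th largest distinct value by $8^{-j}$, and call the results $t_{iu}$ and $r_{iu}$, respectively. They have $O(\nu)$ bits, and
$$t_{iu}\le r_{iu}\le t_{i+1,u}\le\tfrac18,\qquad r_{iu}=t_{i,\psi_i(u)}\ \text{ if $\psi_i(u)$ is defined}.\tag{2}$$
Along the lexicographic order of the indices $(i,u)$, both $t_{iu}$ and $r_{iu}$ grow by a factor of at least $8$ at each step.

The edges of $H$ between primed and unprimed vertices form a matching. We create one *plate* for each edge of this matching, shared by its two ends, and one plate for each unmatched vertex. With $t=t_{iu}$, $r=r_{iu}$ and $t^+=t_{i+1,u}$, the sizes are as follows.

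| Vertices | Size of the plate |
|---|---|
| $X_{iu}$ and $X'_{i,\psi_i(u)}$ | $(r,\ 2-t/2,\ 2-r/2)$ |
| $Y_{iu}$ and $Y'_{iu}$ | $(2-r/2,\ t,\ 2-t/2)$ |
| $Z_{iu}$ and $Z'_{i+1,u}$ | $(2-t^+/2,\ 2-t/2,\ t^+)$ |
| unmatched $X_{iu}$ | $(r,\ 2-t/2,\ 5/2)$ |
| $P_{iu}$ | $(2-r/2,\ t,\ 3-t^+/2)$ |
| unmatched $X'_{iu}$ | $(t,\ 5/2,\ 2-t/2)$ |
| $P'_{iu}$ | $(2-t/2,\ 3-t/2,\ t)$ |

The *compartments* are $C:=(2,2,3)$ and $C':=(2,3,2)$. A plate fits $C$ only if it has an unprimed vertex, and fits $C'$ only if it has a primed vertex.

**Lemma 8.** *The plates of two adjacent unprimed vertices cannot be packed together in $C$. The plates of two adjacent primed vertices cannot be packed together in $C'$. In both cases, the two plates are thin along different axes.*

**Proof.** Two boxes cannot be packed together if, in every coordinate, their sides sum to more than the side of the compartment.

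The adjacent unprimed pairs are $YX$, $XP$ and $PZ$, with a common index $(i,u)$. For $YX$ and $XP$, the first two sums are $2+r/2$ and $2+t/2$. For $PZ$, the last two sums are $2+t/2$ and $3+t^+/2$.

The adjacent primed pairs are $Z'X'$, $X'P'$ and $P'Y'$, again with a common index. By (2), the plate of $X'_{iu}$ has first side $t$ and third side $2-t/2$, whether or not the vertex is matched. The plate of $Z'_{iu}$ has first side $2-t/2$ and third side $t$. So, for $Z'X'$ and $X'P'$, the first and third sums are $2+t/2$. For $P'Y'$, the last two sums are $3+t/2$ and $2+t/2$.

In each case the two coordinates listed are the thin axes of the two plates, and in the remaining coordinate both sides exceed $3/2$. □

**Lemma 9.** *Let $I$ be independent in $H$. Guillotine cuts can produce the plates of its unprimed vertices from $C$, and those of its primed vertices from $C'$.*

**Proof.** In each compartment, treat the indices $(i,u)$ in lexicographic order. For each plate, cut a slab of exactly its thickness from the remaining box. The thicknesses used at index $(i,u)$ along the three axes are $(r,t,t^+)$ in $C$ and $(t,t,t)$ in $C'$.

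Each index contributes at most two plates to a compartment. Hence the length removed along an axis before index $(i,u)$ is at most $2/7$ of the corresponding thickness at that index. The total length ever removed along an axis is at most $2/7$, so the side of length $3$ always remains longer than $5/2$.

When index $(i,u)$ is reached in $C$, the remaining box is at least $(2-r/2,\,2-t/2,\,3-t^+/2)$. Each unprimed plate of this index fits it; for $Z$ we use $r\le t^+$. The possible pairs are $YP$, $YZ$ and $XZ$. The plates $Y$ and $P$ are thin along the same axis and can be cut one after the other. In the other two pairs, cut $Z$ first. This shortens only the third side, of which $X$ and $Y$ need at most $5/2$.

In $C'$, the remaining box is at least $(2-t/2,\,3-t/2,\,2-t/2)$. Each primed plate of this index fits it; for $Y'$ we use $t\le r$. The plates of the pair $Z'P'$ are thin along the same axis. In the pairs $Z'Y'$ and $X'Y'$, cut $Y'$ first. This shortens only the second side, of which $X'$ and $Z'$ need at most $5/2$. □

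#### 3.1.1. Proof of Lemma 6

Notation in this proof is local, and all implicit constants are absolute. We use three published results.

**(A)** *The PCP theorem* [17]. It is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates a fixed positive fraction of the clauses.

**(B)** *The lines test* [18, Theorem 7]. There is a constant $c_0\ge2$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0D$, let $f:\mathbb F^m\to\mathbb F$, and let $\ell_{u,v}$, for $u,v\in\mathbb F^m$, be univariate polynomials of degree at most $D$. If $\delta:=\Pr_{u,v,t}[\ell_{u,v}(t)\ne f(u+tv)]\le1/16$, then $f$ differs from some polynomial of total degree at most $D$ on at most a fraction $2\delta$ of the points. In particular, the bound $16\delta$ holds for every $\delta$.

**(C)** *Monotone expanders* [11]. Given $m_0$, one can construct in time polynomial in $m_0$ an integer $\bar m\ge m_0$ and $O(1)$ monotone partial maps on $\{1,\dots,\bar m\}$ under which every set $A$ with $|A|\le\bar m/2$ has at least $(1+\Omega(1))|A|$ images in total.

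Let $\varphi$ be an instance of (A) of sufficiently large size $N$. We first build a verifier whose queries have a special form. Its ingredients are standard: the encodings of [17] and a power substitution as in [19]. We then turn the queries into monotone maps.

*Verifiers.* A verifier has a seed set $\Omega=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_M}$ and $O(1)$ tables. Each table $T$ has a prescribed set $J_T$ of coordinates. A *proof* specifies entries $T(\omega)$, $\omega\in\Omega$, that depend only on the coordinates in $J_T$.

There are $O(1)$ queries $(T_j,\sigma_j)$. Each map $\sigma_j:\Omega\to\Omega$ is *triangular*: the difference $\sigma_j(\omega)_i-\omega_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. In particular, $\sigma_j$ is a permutation. On seed $\omega$, the verifier reads the entries $T_j(\sigma_j\omega)$ and applies an acceptance rule that may depend on $\omega$.

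Call the verifier *correct* if some proof is accepted on all seeds when $\varphi$ is satisfiable, and every proof is rejected on a fraction $\Omega(1)$ of the seeds otherwise. We construct in polynomial time a correct verifier with one-bit entries and
$$|\Omega|=N^{O(1)},\qquad M=O(\log N/\log\log N).\tag{3}$$

*The initial verifier.* With binary logarithms, set
$$h:=\lceil\log N\rceil,\qquad m:=1+\lceil\log N/\log h\rceil,\qquad e:=\lceil\log(mh)\rceil,\qquad D:=2e\,2^e.$$
Let $\mathbb F=\mathbb Z_p$ for a prime $p$ with $c_0D\le p=O(D)$. A *form* is a homogeneous polynomial over $\mathbb F$, possibly zero. A verifier has *type* $(m,D)$ if each table holds either field elements or forms of degree $D$ in $m$ variables, and a form read by query $j$ is used only through its value at a specified point $a_j(\omega)$.

Associate the variables of $\varphi$ with distinct points $(1,w)$, where $w\in\{0,\dots,h-1\}^{m-1}$. By interpolation and homogenization, a form of degree $D$ can take arbitrary values on these points. Let the seed be the index of a clause, and use one table with $J_T=\emptyset$. The verifier evaluates the single form at the variables of the clause, reads nonzero as true, and checks the clause. It is correct and has type $(m,D)$.

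*From type $(m,D)$ to type $(2,D)$.* Append seed coordinates $t\in\mathbb F$, $v\in\mathbb F^m$ and $u\in\mathbb F^m$, in this order. Keep the tables of field elements and the queries to them. Replace each table $T$ of forms by two tables $f_T$ and $\ell_T$, which depend on $\omega$ only through $J_T$. Add a table $\ell_j$ for each query $j$ to a table of forms. The new tables depend only on the arguments displayed below, and their intended entries are
$$f_T(\omega,u)=T(\omega)(u),\qquad \ell_T(\omega,v,u)(s_0,s_1)=T(\omega)(s_0u+s_1v),$$
$$\ell_j(\omega,u)(s_0,s_1)=T_j(\sigma_j\omega)\big(s_0u+s_1a_j(\omega)\big).$$
The new verifier checks, for all such $T$ and $j$, that
$$\ell_T(\omega,v,u)(1,t)=f_T(\omega,u+tv),\qquad \ell_j(\omega,u)(1,t)=f_{T_j}\big(\sigma_j\omega,\,u+ta_j(\omega)\big).$$
It also applies the old rule, with $\ell_j(\omega,u)(0,1)$ as the answer to query $j$. The queries are triangular because $u$ comes last. A proof accepted on all old seeds gives one accepted on all new seeds.

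Suppose a new proof is rejected with probability $\delta$. Let $g_{T,\omega}$ be a polynomial of degree at most $D$ closest to $f_T(\omega,\cdot)$, with ties broken by a fixed rule. By (B), its distance is at most $16\delta$ on average over $\omega$. Define $T(\omega)$ as its homogeneous part of degree $D$.

The pair $(\sigma_j\omega,u+ta_j(\omega))$ is uniformly distributed. Hence, with probability at least $1-17\delta$,
$$\ell_j(\omega,u)(1,t)=g_{T_j,\sigma_j\omega}\big(u+ta_j(\omega)\big).$$
Distinct polynomials in $t$ of degree at most $D$ disagree on at least half of $\mathbb F$. So the two sides are identical polynomials for all but a fraction $34\delta$ of the pairs $(\omega,u)$. When they are identical, comparing coefficients of $t^D$ gives
$$\ell_j(\omega,u)(0,1)=T_j(\sigma_j\omega)(a_j(\omega)).$$
The old verifier therefore rejects the proof just defined with probability $O(\delta)$, and correctness is preserved.

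*Reducing the degree.* Let $E:=\{0,2^e\}\cup\{2^i,\,2^e-2^i:0\le i<e\}$. Every integer in $[0,D]$ is a sum of exactly $2e$ elements of $E$. For an integer up to $D/2$, use at most $e$ copies of $2^e$, the binary expansion of the remainder, and zeros. For the other integers, use the symmetry $\eta\mapsto2^e-\eta$ of $E$.

Consequently, the substitution $x_\eta=s_0^{2^e-\eta}s_1^\eta$ maps the forms of degree $2e$ in the variables $(x_\eta)_{\eta\in E}$ *onto* the forms of degree $D$ in $(s_0,s_1)$. Applying it to the query points gives a correct verifier of type $(|E|,2e)$. One more application of the preceding step gives type $(2,2e)$.

Entries now have $O((\log\log N)^2)$ bits; we let every bit string of the appropriate length represent some entry. For each seed, the rule evaluates $O(1)$ forms, compares values and checks a clause. It has a Boolean circuit of size $(\log\log N)^{O(1)}$.

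*Reducing the entries to bits.* Introduce a variable for each gate of this circuit. The rule accepts if and only if a system of at most $c$ quadratic equations has a solution $z\in\mathbb Z_2^c$ whose initial coordinates are the bits read. Here $c=(\log\log N)^{O(1)}$.

Add a table of $c\times c$ binary matrices $\Lambda(\omega)$, intended to be $zz^\top$, and append seed coordinates $y,y'\in\mathbb Z_2^c$. With $z:=\operatorname{diag}\Lambda(\omega)$, replace the rule by three checks:

- $y^\top\Lambda y'=(y\cdot z)(y'\cdot z)$;
- the combination, with coefficients $y$, of the quadratic equations holds when $z_iz_j$ is replaced by $\Lambda_{ij}$;
- the combination, with coefficients $y$, of the equations identifying the initial coordinates of $z$ with the bits read holds.

If the old rule accepts, the intended matrix passes all checks. If it rejects, then either $\Lambda\ne zz^\top$ or one of the equations is violated, so some check fails with probability at least $1/4$. The new rule uses only $O(1)$ linear functionals of entries, which we pad to vectors in $\mathbb Z_2^{c^2}$.

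Denote the enlarged seed again by $\omega$, and append $v,v',u\in\mathbb Z_2^{c^2}$. Replace each table $T$ by a table of bits $f_T(\omega,u)$, depending on $J_T$ and $u$ and intended to be $T(\omega)\cdot u$. Check that
$$f_T(\omega,u)+f_T(\omega,u+v)+f_T(\omega,u+v')+f_T(\omega,u+v+v')=0.$$
Apply the previous rule, reading a functional $a\cdot T(\sigma\omega)$ as $f_T(\sigma\omega,u+a)+f_T(\sigma\omega,u)$.

Suppose the displayed check fails with probability $\delta$ for a given $\omega$. The Fourier coefficients of $(-1)^{f_T(\omega,\cdot)}$ satisfy $1-2\delta=\sum\hat f^{\,4}\le\max|\hat f|$. So $f_T(\omega,\cdot)$ is within distance $\delta$ of an affine function. Take the linear part of a closest one as $T(\omega)$. Each reading of this entry is then wrong with probability at most $2\delta$, and averaging over $\omega$ shows that correctness is preserved.

All queries are triangular. Besides the clause index, the seed has $O(m+e)$ coordinates of modulus $p=(\log N)^{O(1)}$ and $O(c^2)$ coordinates of modulus $2$. This proves (3).

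*Making the queries monotone.* Order $\mathbb Z^M$ lexicographically, and let $\pi:\mathbb Z^M\to\Omega$ be reduction modulo the $q_i$. Put $R(j):=\prod_i\{0,\dots,jq_i-1\}$ and
$$S:=R(8M),\qquad U_j:=R(8M^2+8Mj)\quad(j=0,1,2).$$
By (3), these sets have polynomial size. Also $|U_2|=(1+2/M)^M|U_0|<8|U_0|$.

Lift a triangular map $\sigma$ to $\tilde\sigma(x):=x+g(x)$, where $g(x)\in R(1)$ represents $\sigma(\pi x)-\pi x$. If $x$ and $x'$ first differ in coordinate $i$, then $g(x)$ and $g(x')$ agree in coordinates $1,\dots,i$. Hence $\tilde\sigma$ is monotone.

For $s\in S$ and a table $T$, obtain $s^T$ by rounding each coordinate $i\in J_T$ of $s$ down to a multiple of $q_i$. Take an expander (C) on $\bar m\ge|S|$ points, and let $s_1,\dots,s_{\bar m}$ run cyclically through $S$. Order $V:=\{1,\dots,\bar m\}\times U_2$ lexicographically. Introduce a Boolean variable $T[y,x]$ for each table $T$ and each $(y,x)\in V$, with the following constraints.

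1. For all $y$ and all $x\in U_0$: the rule for seed $\pi x$ accepts the bits $T_j[y,\tilde\sigma_jx]$.
2. For all $T$, $y$ and $x\in U_1$: $T[y,x]=T[y,x+s_y^T]$.
3. For all $T$, each expander map $\psi$, each $y$ in its domain and all $x\in U_2$: $T[y,x]=T[\psi(y),x]$.

These form $O(1)$ families of constraints, each indexed by a subset of $V$. In each family, every argument is addressed by a monotone partial map on $V$. In particular, each variable occurs $O(1)$ times. If $\varphi$ is satisfiable, a proof accepted on all seeds gives the satisfying assignment $T[y,x]:=T(\pi x)$.

Conversely, suppose an assignment violates at most $\delta|V|$ constraints. Replace $T[y,x]$ by its majority value $T[x]$ over $y$. By expansion and the constraints of kind 3, this changes $O(\delta|V|)$ variables, as in [20]. So $O(\delta|V|)$ constraints are now violated.

Call $x\in U_1$ *bad for $T$* if $T[x]\ne T[x+s^T]$ for at least a quarter of the $s\in S$. Each bad pair violates at least $\bar m/8$ constraints of kind 2, so there are $O(\delta|U_0|)$ bad pairs. We claim:

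> If $x,x'\in U_1$ are not bad for $T$, if $|x_i-x'_i|<2q_i$ for all $i$, and if $\pi x$ and $\pi x'$ agree on $J_T$, then $T[x]=T[x']$.

Indeed, for uniform $s\in S$, the points $x+s^T$ and $x'+s^T$ have product distributions. In each coordinate their total variation distance is at most $2/(8M)$, so overall it is at most $1/4$. If $T[x]\ne T[x']$, the event $T[\cdot]=T[x]$ would have probability greater than $3/4$ under the first distribution and less than $1/4$ under the second. This proves the claim.

Call $x\in U_0$ *faulty* if its constraints of kind 1 fail, or if some $\tilde\sigma_jx$ is bad for $T_j$. A fraction $O(\delta)$ of $U_0$ is faulty. The set $U_0$ is tiled by translates of $R(1)$, and $\pi$ maps each tile bijectively onto $\Omega$. Choose a tile in which a fraction $O(\delta)$ is faulty. For its non-faulty points $x$ and all $j$, put
$$T_j(\sigma_j\pi x):=T_j[\tilde\sigma_jx].$$
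The points $\tilde\sigma_jx$ involved differ by less than $2q_i$ in coordinate $i$. By the claim, these values are consistent with each table $T$ depending only on $J_T$. They therefore extend to a proof, which is rejected with probability $O(\delta)$. Thus, if $\varphi$ is unsatisfiable, every assignment violates $\Omega(|V|)$ constraints.

*The graph.* Following [21], create a vertex for each constraint and each satisfying assignment of its variables. Join two vertices if they disagree on a variable. The graph has $O(|V|)$ vertices, and its independence number is the maximum number of simultaneously satisfiable constraints.

Group the vertices by family and by the tuple of argument values. List the $O(1)$ groups consecutively, each in the order inherited from $V$. Fix two groups and one argument in each, referring to the same table and having different values. The pairs of vertices for which these arguments are the same variable form a monotone partial map, because it is one monotone map followed by the inverse of another. These $O(1)$ maps give exactly the edges. Taking $\alpha_0$ to be the number of constraints proves Lemma 6. □

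### 3.2. The overall reduction

Let $h:=(8K-3)\nu$ be the number of vertices of $H$. The bin is $(4,3,3)$. Every plate has profit $1$. We add two *blockers* of profit $h$ each,
$$W:=(2,1,3),\qquad W':=(2,3,1).$$

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the three-dimensional guillotine knapsack problem, without rotations and with unlimited stages, within a factor $1-\varepsilon_0$.*

**Proof.** We show that $\mathrm{opt}=2h+\alpha(H)$.

Halve the bin along the first axis. Cutting $W$ from one half leaves $C$, and cutting $W'$ from the other leaves $C'$. The vertices of an independent set of $H$ have distinct plates, so Lemma 9 gives $\mathrm{opt}\ge2h+\alpha(H)$.

There are at most $h$ plates, so an optimal solution contains both blockers. Their second sides sum to $4>3$, and so do their third sides. They must therefore occupy the intervals $[0,2]$ and $[2,4]$ of the first axis, in some order.

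A guillotine solution with at least two items has an axis-parallel plane that crosses the interior of the bin and cuts no item. A plane perpendicular to the second axis cuts $W'$, and one perpendicular to the third axis cuts $W$. Among the planes perpendicular to the first axis, only the middle one avoids both blockers. Hence every plate lies within one half.

The blocker $W$ spans its half in the first and third coordinates. Deleting its layer and closing the gap packs the plates of that half in $C$. Likewise, the plates of the other half can be packed in $C'$. Assign to each plate in the half of $W$ its unprimed vertex, and to each plate in the half of $W'$ its primed vertex. These vertices are independent in $H$: Lemma 8 excludes edges within one side, and an edge between the sides would mean that a plate is used twice. Thus $\mathrm{opt}\le2h+\alpha(H)$.

By Lemma 7, $\mathrm{opt}=2h+(4K-2)\nu+\alpha(G)$, which is less than $24K\nu$. Lemma 6 gives the theorem with $\varepsilon_0:=\gamma/(24K)$. □

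Five more dimensions allow us to turn profits into volumes.

**Theorem 3.** *It is NP-hard to approximate the eight-dimensional guillotine knapsack problem, without rotations and with unlimited stages, within a factor $1-\varepsilon_0$, even if the profit of every item equals its volume.*

**Proof.** Divide the items above into five kinds: the plates thin along each of the three axes, $W$, and $W'$. Add one coordinate for each kind, in which the bin has side $1$. Let $v_j$ be the three-dimensional volume of item $j$, and let $\lambda:=\min_jv_j/p_j$. Give item $j$ side $\lambda p_j/v_j\le1$ in the coordinate of its kind, and side $1$ in the other four new coordinates. Its volume is now $\lambda p_j$.

The solution constructed in the proof of Theorem 2 remains feasible. For the converse, two items of different kinds overlap in every new coordinate, so their projections onto the first three coordinates have disjoint interiors. Moreover, a hyperplane through the bin perpendicular to a new axis cuts at least one blocker. The solution therefore splits into the same two halves as before.

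Each remaining step of that proof excludes a configuration of one blocker and either one plate or two plates. By Lemma 8, the items in such a configuration have different kinds, so the step applies to their projections. The optimum is thus $\lambda(2h+\alpha(H))$, and the gap is unchanged. □

## 4. Conclusions

In every fixed dimension, multistage guillotine knapsack has a PTAS for each fixed number of stages, whatever the profits. From dimension three on, and without rotations, it has none for unlimited stages unless P = NP; the hard instances extend to higher dimensions by giving all items full length in the extra coordinates.

Two questions remain. Our hard instances use exponentially many multiples of the smallest length to span the bin, so they do not exclude a pseudo-polynomial scheme for $d\ge3$ like that of [3]. Also, for unlimited stages and profits equal to volumes, we have not determined whether a PTAS exists in dimensions three to seven.
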